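# Meta-Learning with Shrinkage Has No Bad Local Minima at Nearly Minimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning methods that adapt to convergence learn a Gaussian prior, and the features it acts on, by gradient descent on a nonconvex validation loss. We show that for squared loss this objective has no bad local minima, whatever the input distribution. When the features are fixed and the family of priors contains the task covariance, every stationary point is globally optimal, for any number of modules. When the features are also learned, through a shared linear layer of width $r$, every second-order stationary point of the loss with a mild activation penalty is within $O(\sqrt{N/r})$ of the best kernel method for $N$-shot tasks. The constant depends only on the signal-to-noise ratio. The tasks need not be Gaussian or of low rank, and an explicit additive term covers tasks that the lower layers cannot represent. Width of order $N\log N$ thus suffices for all local minima, while width of order $N$ is necessary even for the global minimum. For Gaussian features, every local minimum is global at every width.

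## 1 Introduction

A meta-learner should share most of a network between tasks and adapt a small part of it to each one. Chen et al. [1] place a Gaussian prior on each module, adapt to the maximum a posteriori (MAP) estimate, and learn the shared weights and prior variances by differentiating a validation loss. Modules whose variance shrinks to zero are shared. Implicit MAML [2] and ridge regression heads [3] use the same kind of objective. In image classification, a single late layer often carries all of the adaptation [1, 4].

These methods rely on local search to find a good prior. Chen et al. prove consistency for a scalar normal example. Beyond it the objective is nonconvex, and validation losses can have several local minima even with one hyperparameter [7, 8]. Keeping the adapted part small adds a rank constraint. This raises two questions. Does descent on the validation loss find the right module variances? How many task-specific parameters are needed before a local minimum matches full adaptation under the best prior?

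We answer both for squared loss, when the output is linear in the adapted parameters. First, moving the prior covariance straight towards the true task covariance never increases the validation loss. This rules out spurious stationary points in the module variances (Theorem 1).

Second, a narrow network cannot make that move, but it can imitate it to second order. We perturb the shared layer by the estimation error of an independent task and bound the cost of the imitation in terms of $N/r$. This gives our main result (Theorem 2): about $N\log N$ task-specific parameters make every local minimum nearly optimal. The bound does not involve the feature dimension, the rank of the tasks, or any condition number. Gaussian features need no extra width at all (Theorem 3).

### 1.1 Related Work

General analyses of hypergradient methods establish convergence to stationary points [5, 6]. Other work characterizes the optimal prior or representation without asking whether descent finds it [9, 10]. That the true covariance gives the best linear predictor is classical.

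Representation recovery is known for one-step MAML and ANIL with isotropic Gaussian inputs [11, 12]. A benign landscape is known for the joint training loss with isotropic sub-Gaussian inputs [13]. These results concern tasks concentrated on a low-dimensional subspace. Wang et al. [14] bound the suboptimality of stationary points of one-step MAML by the approximation error of the linearized network. We treat adaptation to convergence with finitely many shots, arbitrary input distributions, and tasks of arbitrary rank.

Three ideas come from elsewhere. Lemma 1 is a relative of weak quasi-convexity [15]. Testing second-order optimality along a random direction, to get a gap that decays with the rank, follows the analysis by Mei et al. [17] of the Burer–Monteiro method [16]. Their objective is linear in the factored matrix, so the new work here lies in controlling curvature. Theorem 3 uses Brockett's description of trace functions on the orthogonal group [18].

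## 2 Meta-Learning with a Gaussian Prior

A task is a random function $f$. Its inputs $u_1,\dots,u_n$, with $n=N+1\ge2$, are i.i.d. and independent of $f$. Its labels are $y_i=f(u_i)+\varepsilon_i$. Given the inputs, the $\varepsilon_i$ have mean zero and unit variance, and are uncorrelated with each other and with $f$. The first $N$ examples are used for adaptation and the last for validation.

The shared layers compute a base prediction $f_0(u)$ and features $x=x(u)\in\mathbb R^D$. The model is $f_0(u)+x^\top\theta$ with prior $\theta\sim\mathcal N(0,\Sigma)$. Writing $\hat\theta$ for the MAP estimate under unit Gaussian noise, the meta-objective is
$$R(\Sigma)=\mathbb E\big(y_n-f_0(u_n)-x_n^\top\hat\theta\big)^2 .$$
Assuming a different noise level during adaptation only rescales $\Sigma$. Let
$$k_*(u,u')=\mathbb E\big[(f-f_0)(u)\,(f-f_0)(u')\big].$$
We assume that $|x|$ and $k_*(u,u)$ have finite moments of all orders. This justifies differentiation under the expectation on the positive semidefinite cone.

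Our benchmark $R_*$ is the least risk of any rule that adds to $f_0(u_n)$ a linear combination of the training residuals $y_i-f_0(u_i)$. The weights may depend arbitrarily on the inputs. This class contains ridge regression with every kernel, and gradient descent on all $D$ parameters with any fixed preconditioner and any number of steps. If the noise is Gaussian and $f$ is an independent Gaussian process with mean $f_0$, then $R_*$ is the Bayes risk.

We call the tasks *linear* if $f(u)=x^\top\vartheta$, where $\vartheta$ has any distribution with mean $\phi_*$ and covariance $\Sigma_*$. In that case we take $f_0=x^\top\phi$, write the objective as $R(\phi,\Sigma)$, and define $R_*$ at $\phi=\phi_*$.

## 3 A Descent Direction for the Validation Loss

Let $X\in\mathbb R^{n\times D}$ have rows $x_i^\top$, and set
$$G=X\Sigma X^\top,\qquad K=I+G,\qquad J=K^{-1},\qquad K_*=I+[k_*(u_i,u_j)]_{ij}.$$
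Let $P$ be the inverse of the training block of $K$, padded with zeros. By the leave-one-out formula [19], the validation residual is $\sum_i c_i(y_i-f_0(u_i))$, where $c=Je_n/J_{nn}$. Hence $R=\mathbb E\,c^\top K_*c$. Define $J_*,P_*,c_*$ from $K_*$ in the same way, and put
$$q=K_*c,\qquad g=q^\top Pq\ge0,\qquad \bar g=\mathbb E g .$$
The first $N$ entries of $q$ are the second moments between the validation residual and the training residuals. So $\bar g$ measures the information that adaptation leaves unused.

**Lemma 1.** *Let $\Sigma,\Sigma_\circ\succeq0$ and $K_\circ=I+X\Sigma_\circ X^\top$. Then*
$$\langle\nabla R(\Sigma),\Sigma-\Sigma_\circ\rangle=2\bar g-2\,\mathbb E\,q^\top P(K_*-K_\circ)c, \tag{1}$$
$$\big(R(\Sigma)-R_*\big)^2\le \bar g\cdot\mathbb E\,c_*^\top Kc_* . \tag{2}$$
*If $k_*(u,u)\le s$ almost surely, then $\mathbb E\,c_*^\top Kc_*\le(1+s)^2(1+\mathbb E\,x^\top\Sigma x)$.*

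When $K_\circ=K_*$, the direction $\Sigma_\circ-\Sigma$ therefore strictly decreases the loss unless $\Sigma$ is already optimal. All proofs are in the appendix.

## 4 Local Minima of the Meta-Objective

### 4.1 Learning the module variances

Let $\mathcal C$ be a convex set of positive semidefinite matrices. The main example is the modular family $\operatorname{diag}(\sigma_1^2I,\dots,\sigma_M^2I)$ of [1]. Call $(\phi,\Sigma)$ *stationary* if $\nabla_\phi R=0$ and $\langle\nabla_\Sigma R,\Sigma'-\Sigma\rangle\ge0$ for all $\Sigma'\in\mathcal C$.

**Theorem 1.** *Suppose the tasks are linear and $\Sigma_*\in\mathcal C$.*

1. *Every stationary point has risk $R_*$. If $\mathbb E xx^\top\succ0$, the only point with this risk is $(\phi_*,\Sigma_*)$.*
2. *For the modular family with $\phi=\phi_*$, gradient flow on $\sigma$ from any positive initialization satisfies $R-R_*=O(t^{-1/2})$. If $\mathbb E xx^\top\succ0$, then $\sigma\to\sigma_*$, so exactly the shared modules have their variances driven to zero.*

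There is no condition on the number of modules, their sizes, or the correlations between their features. One example per task is enough for adaptation.

### 4.2 Learning the representation

Now let the network end in a shared linear layer $B\in\mathbb R^{D\times r}$ and an adapted head $a\in\mathbb R^r$. Its output is $f_0(u)+a^\top B^\top x$. Positive prior variances on the head can be absorbed into $B$, so we take $\Sigma=BB^\top$.

To keep the activations bounded, fix $s\ge1$ and use
$$L(B)=R(BB^\top)+\mathbb E\,h\big(|B^\top x|^2\big),\qquad h(k)=(k/s-2)_+^{\,p},\qquad p=\lceil40\log(rs)\rceil .$$
The penalty vanishes as long as $|B^\top x|^2\le2s$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Take any input and task distributions with $k_*(u,u)\le s$ almost surely, and any width*
$$r\ge Cs^CN\log(2r).$$
*Let $\Sigma_\circ\succeq0$ satisfy $x^\top\Sigma_\circ x\le s$ almost surely, and put $\eta^2=\mathbb E\|K_*-K_\circ\|_F^2/n$. Then every $B$ with $\nabla L(B)=0$ and $\nabla^2L(B)\succeq0$ satisfies*
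$$R(BB^\top)\le R_*+Cs^C\Big(\sqrt{N/r}+\eta\Big).$$

Only derivatives in $B$ are used. The theorem therefore applies at every local minimum of a deep network trained in all its shared weights, with $x$ and $f_0$ evaluated at that minimum.

The term $\eta$ measures how well the lower layers can express the task covariance. We can take $\eta=0$ in two cases:

- The tasks are linear and $\phi$ is also stationary. Stationarity forces $f_0=\mathbb Ef$ (Appendix A).
- The input space is finite and distinct inputs have linearly independent features. The task distribution may then be arbitrary.

### 4.3 Gaussian features and module selection

**Theorem 3.** *Suppose the tasks are linear and $x$ is a nondegenerate centered Gaussian vector. For all $N,r\ge1$, every local minimum of $(\phi,B)\mapsto R(\phi,BB^\top)$ is global. In coordinates where $x\sim\mathcal N(0,I)$, it satisfies $\phi=\phi_*$ and*
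$$BB^\top=\frac{[\Sigma_*]_r}{1+\operatorname{tr}(\Sigma_*-[\Sigma_*]_r)},$$
*where $[\Sigma_*]_r$ is a truncation of $\Sigma_*$ to its $r$ largest eigenvalues.*

Chen et al. ask whether larger variances identify the modules most worth adapting, particularly when module sizes differ. For standard Gaussian features and modules of equal size they do: the best $j$ modules to adapt are those with the largest true variances (Appendix C). For unequal sizes they need not. As $N\to\infty$, freezing a module with $D_m$ parameters costs $D_m\sigma_{*m}^2$.

## 5 Limits of the Guarantees

Three examples show the role of the hypotheses. In each, the tasks are linear and centered Gaussian, the noise is Gaussian, and $f_0=0$.

**Width of order $N$ is necessary.** Let $x$ be uniform on the standard basis of $\mathbb R^{2r}$ and let $\Sigma_*=I$, so $s=1$. The coordinates of the posterior mean are uncorrelated, with equal variance at least $\frac12(1-e^{-N/2r})$. The adapted parameters lie in a fixed subspace of dimension at most $r$, which misses at least half of the total variance. Hence every $B$ has
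$$R-R_*\ge\tfrac14\big(1-e^{-N/2r}\big).$$

For the next two examples take $N=1$ and write $\psi_s(k)=(k-s)^2/\big((1+s)(1+k)^2\big)$. This is the excess risk of using prior variance $k$ for a scalar of variance $s$.

**A wrong grouping creates bad minima.** Let $x$ be uniform on $\{e_1,\alpha e_2\}$ and $\Sigma_*=\operatorname{diag}(s,s/\alpha^2)$. Put both parameters in one module with variance $w$. The excess risk is $\frac14[\psi_s(w)+\psi_s(\alpha^2w)]$. As $\alpha\to0$, there is a local minimum near $w=s$ whose excess tends to $s^2/(4+4s)$. The excess at $w=s/\alpha^2$ tends to $1/(4+4s)$.

**Narrow networks can have bad minima for non-Gaussian features.** Let $x$ be uniform on $\{e_1,e_2\}$, $\Sigma_*=\operatorname{diag}(2,s)$ with $s>2$, and $B=(b_1,b_2)^\top$. Four times the excess risk is
$$\psi_2(b_1^2)+\psi_s(b_2^2)+b_1^2b_2^2\Big[\frac3{(1+b_1^2)^2}+\frac{1+s}{(1+b_2^2)^2}\Big].$$
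At $(\sqrt2,0)$ the coefficient of $b_2^2$ is $8/3$. This point is a strict local minimum with excess $s^2/(4+4s)$, whereas $(0,\sqrt s)$ has excess $1/3$.

### 5.1 Discussion

At fixed signal-to-noise ratio and $\eta=0$, excess risk $\epsilon$ can require width $\Omega(N/\epsilon)$. Every local minimum attains it at width $O(N/\epsilon^2+N\log N)$. The dependence on $N$ is optimal up to a logarithm, and the exponent of $\epsilon$ remains open.

The results concern the population objective. Gradient descent from a random start avoids strict saddles under standard conditions [20], but we prove no rate for training $B$. Other losses and the adaptation of nonlinear layers are not covered.

## 6 Conclusions

For squared loss, descent on the validation loss recovers well-specified module variances on any nondegenerate input distribution. When the representation is also learned, a number of task-specific parameters nearly linear in the number of shots brings every local minimum close to the best kernel method. The width needed to avoid bad minima is thus, up to a logarithm, the width needed in the worst case to express a good solution.

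## Broader Impact

This work is theoretical. Its guarantees are averages over the meta-training distribution and do not cover tasks drawn from a different one.

# Appendix

Appendix A proves Lemma 1 and Theorem 1. Appendices B and C prove Theorems 2 and 3. Throughout we use these consequences of block inversion and $K\succeq I$:
$$P=(I-ce_n^\top)J=J-J_{nn}cc^\top,\qquad c=e_n-PKe_n,\qquad PKP=P,\qquad 0\preceq P\preceq J\preceq I,$$
$$PKc=0,\qquad PGc=-Pc,\qquad |c|^2\le c^\top Kc=1/J_{nn}\le K_{nn}.$$

## A First-order analysis

**Proof of Lemma 1.** Replace $K$ by $K+\Delta$ with $\Delta$ small and symmetric, and let $c'$ be the new residual vector. The difference $c'-c$ is supported on the training coordinates, and $P(K+\Delta)c'=0$. Thus $c'=(I+P\Delta)^{-1}c$, and
$$c'^\top K_*c'=c^\top K_*c-2q^\top P\Delta c+Q(\Delta)+O(\|\Delta\|^3), \tag{3}$$
where
$$Q(\Delta)=2q^\top P\Delta P\Delta c+c^\top\Delta PK_*P\Delta c .$$
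Evaluate the linear term at $\Delta=K-K_\circ$. Since $PKc=0$, it equals $2q^\top PK_\circ c$. Writing $K_\circ=K_*-(K_*-K_\circ)$ gives (1).

Next let $d=c-c_*=P_*q$, which is supported on the training coordinates. Both $Kc$ and $K_*c_*$ are multiples of $e_n$. In particular $c_*$ minimizes $v^\top K_*v$ over vectors with $v_n=1$, so $R_*=\mathbb E\,c_*^\top K_*c_*$. We also obtain
$$c^\top K_*c-c_*^\top K_*c_*=d^\top K_*d=d^\top q,\qquad d^\top Kd\le c_*^\top Kc_* .$$
Cauchy–Schwarz on the training block gives $d^\top q\le\sqrt{g\,d^\top Kd}$. Taking expectations and applying Cauchy–Schwarz again proves (2).

Finally, exchangeability and $1/(J_*)_{ii}\le1+s$ give
$$\mathbb E\,c_*^\top Kc_*\le\frac{(1+s)^2}n\,\mathbb E\operatorname{tr}(J_*KJ_*)\le\frac{(1+s)^2}{n}\,\mathbb E\operatorname{tr}K.\qquad\square$$

**Proof of Theorem 1.** For linear tasks,
$$R(\phi,\Sigma)=R(\phi_*,\Sigma)+\mathbb E\big(c^\top X(\phi-\phi_*)\big)^2 .$$
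The last term is convex in $\phi$ with minimum zero, so it vanishes when $\nabla_\phi R=0$. By exchangeability, every coordinate of $JX(\phi-\phi_*)$ then vanishes almost surely. Hence $x^\top\phi=x^\top\phi_*$ almost surely.

Take $\Sigma_\circ=\Sigma_*$ in (1). Stationarity gives $\bar g=0$, and (2) gives $R=R_*$.

For uniqueness, suppose $R=R_*$ and $\mathbb Exx^\top\succ0$. Then $\phi=\phi_*$ as above, and $c=c_*$ almost surely. Since $x_n$ is independent of the training inputs,
$$\Sigma X_{\rm tr}^\top K_{\rm tr}^{-1}=\Sigma_*X_{\rm tr}^\top K_{*,\rm tr}^{-1}\quad\text{almost surely},$$
where the subscript denotes the training block. Multiplying on the left by $X_{\rm tr}$ gives $I-K_{\rm tr}^{-1}=I-K_{*,\rm tr}^{-1}$. Therefore $(\Sigma-\Sigma_*)X_{\rm tr}^\top=0$ almost surely, and $\Sigma=\Sigma_*$.

For the flow, put $w_m=\sigma_m^2$. Then $\dot w_m=-4w_m\,\partial R/\partial w_m$, which preserves positivity. The function $\Psi=\sum_m(w_m-w_{*m}\log w_m)$ is bounded below and has bounded sublevel sets. By (1), $\dot\Psi=-8\bar g$. So the flow stays bounded and $\int_0^\infty\bar g\,dt<\infty$.

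By (2), $(R-R_*)^2$ is integrable in time. It is also nonincreasing, hence $O(1/t)$. Every limit point has risk $R_*$, so uniqueness gives the last claim. $\square$

## B Second-order analysis

This section proves Theorem 2. We write $\lesssim$ for inequality up to a factor $C's^{C'}$ with $C'$ absolute. Taking $C$ large ensures $r\ge\max(n,17)$. Set
$$\Sigma=BB^\top,\qquad k=x^\top\Sigma x,\qquad F(\Sigma)=R(\Sigma)+\mathbb E\,h(k),\qquad H=\mathbb E[kh'(k)],$$
$$\kappa=\max\{1+s,K_{11},\dots,K_{nn}\},\qquad \Phi=1+\bar g+\eta^2 .$$
The condition $\nabla L=0$ says that the symmetric matrix $\nabla F$ satisfies
$$(\nabla F)B=0,\qquad\text{and hence}\qquad\langle\nabla F,\Sigma\rangle=0. \tag{4}$$

### B.1 The activations are bounded

By (3) and (4),
$$H=2\,\mathbb E\,q^\top PGc=-2\,\mathbb E\,q^\top Pc\le2\,\mathbb E\big[\|K_*\|\,|c|^2\big]\le4ns\,\mathbb E(1+k).$$
Let $t=(k/s-2)_+$ and $\mu=(\mathbb Et^p)^{1/p}$. We have $kh'(k)\ge t^p$ and $1+k\le s(3+t)$, so $\mu^p\le4ns^2(3+\mu)$. If $\mu\ge1$, this gives $\mu^{p-1}\le16ns^2$. By the choice of $p$ we conclude that $\mu\le e$, and so
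$$\big(\mathbb E(1+k)^p\big)^{1/p}\le6s. \tag{5}$$

It follows that $\mathbb E\kappa^p\le2n(6s)^p$, and
$$n^{10}\,\mathbb E\big[\kappa^{20}\mathbf 1\{\kappa>17s\}\big]\le2n^{11}(17s)^{20}e^{-p}\le1/r .$$
Consequently
$$\mathbb E[\kappa^jY]\lesssim\mathbb EY+1/r\qquad\text{whenever } 0\le j\le10\text{ and }0\le Y\le(n\kappa)^{10}. \tag{6}$$

We also need an averaging bound. Suppose a matrix $U$ has its rows and columns permuted along with the inputs. By exchangeability,
$$\mathbb E|Uc|^2=\frac1n\,\mathbb E\sum_i\frac{|UJe_i|^2}{J_{ii}^2}\le\frac1n\,\mathbb E\big[\kappa^2\|U\|_F^2\big]. \tag{7}$$

### B.2 The gain from moving towards the task covariance

Wherever $h'(k)>0$ we have $x^\top\Sigma_\circ x\le s\le k/2$. Also $2q^\top Pv\le g+|v|^2$ for every $v$. So (1) and (4) give
$$-\langle\nabla F,\Sigma_\circ\rangle=\langle\nabla F,\Sigma-\Sigma_\circ\rangle\ge\bar g+\tfrac12H-\mathbb E|(K_*-K_\circ)c|^2 . \tag{8}$$
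By (6) and (7), the last expectation is $\lesssim\eta^2+1/r$.

### B.3 The perturbation

Draw an auxiliary linear task $\theta'\sim\mathcal N(0,\Sigma_\circ)$ with $N-1$ fresh inputs and unit Gaussian label noise. Let $\hat\theta'$ be its MAP estimate under the current prior $\Sigma$, and let $z=\theta'-\hat\theta'$. The estimate $\hat\theta'$ lies in the range of $B$, so (4) gives
$$\mathbb E\,z^\top(\nabla F)z=\mathbb E\,\theta'^\top(\nabla F)\theta'=\langle\nabla F,\Sigma_\circ\rangle .$$
Thus $z$ yields the same gain as $\theta'$. Subtracting $\hat\theta'$ is what keeps the curvature below of order $N/r$.

Put $\Omega=\mathbb Ezz^\top$ and $Z=X\Omega X^\top$. Regard a fixed $x$ as the validation input of the auxiliary task. Its residual vector has squared norm at most $1+k$, and the label covariance has trace at most $n(1+s)$. Hence
$$x^\top\Omega x\le n(1+s)(1+k),\qquad\text{and so}\qquad\|Z\|_F\le\operatorname{tr}Z\le(n\kappa)^2. \tag{9}$$
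Together with $\|K_*\|_F,\|K_\circ\|_F\le n\kappa$ and $|c|^2\le\kappa$, this verifies the size condition in every use of (6).

Independently draw $\xi\sim\mathcal N(0,I_r/r)$ and put $b=B\xi$, so that $\mathbb E|\xi|^2=1$ and $\mathbb Ebb^\top=\Sigma/r$. Perturbing $B$ to $B+\epsilon z\xi^\top$ changes $\Sigma$ by
$$\epsilon(zb^\top+bz^\top)+\epsilon^2|\xi|^2zz^\top .$$
The coefficient of $\epsilon^2$ in $L$ is nonnegative for every $z$ and $\xi$. Averaging it, with $\Delta=X(zb^\top+bz^\top)X^\top$, gives
$$-\langle\nabla F,\Sigma_\circ\rangle\le\mathbb E\,Q(\Delta)+\frac2r\,\mathbb E\big[h''(k)\,k\,x^\top\Omega x\big]. \tag{10}$$

### B.4 Moments of the residuals

**Lemma 2.** *Let $V=JK_*J$. Then $\mathbb E\|V\|_F^2\lesssim n\Phi$, $\ \mathbb E\|Z\|_F^2\lesssim n\Phi$, and $\mathbb E|Zc|^2\lesssim\Phi$.*

**Proof.** Let $\rho=c^\top K_*c$. Using $c=e_n-PKe_n$ and $KPK\preceq K$,
$$\rho=e_n^\top K_*c-e_n^\top KPq\le\sqrt{\kappa\rho}+\sqrt{\kappa g}.$$
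Hence $\rho\le\kappa+2\sqrt{\kappa g}$. Since $Ve_n=J_{nn}Jq$,
$$|Ve_n|^2\le q^\top Jq=g+J_{nn}\rho^2\le9\kappa^2(1+g).$$
Exchangeability and (6) give the first claim. The same bound holds for $V^\circ=JK_\circ J$, because $\|V^\circ-V\|_F\le\|K_\circ-K_*\|_F$.

For the second claim, the $N-1$ auxiliary inputs together with any two of the original inputs form an i.i.d. sample of size $n$. In such a sample, hold out the pair $S=\{1,2\}$. For labels $y'$ with covariance $K_\circ$, the two residuals are $T(Jy')_S$, where $T=(J_{SS})^{-1}$. Their covariance given the inputs is $\Gamma=TV^\circ_{SS}T$.

Averaging $\Gamma-I$ over the auxiliary inputs gives the corresponding $2\times2$ block of $Z$. Since $\Gamma\succeq I$, Jensen's inequality gives
$$\mathbb E\|Z\|_F^2\le n\,\mathbb E\Gamma_{11}^2+n(n-1)\,\mathbb E\Gamma_{12}^2 .$$

The matrix $T$ is a Schur complement, so $0\prec T\preceq K_{SS}$ and its entries are at most $\kappa$ in absolute value. Moreover $|T_{12}|=|J_{12}|\det T\le\kappa^2|J_{12}|$. Expanding the product,
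$$\Gamma_{11}\le2\kappa^2(V^\circ_{11}+V^\circ_{22}),\qquad|\Gamma_{12}|\le2\kappa^2|V^\circ_{12}|+\kappa^3|J_{12}|(V^\circ_{11}+V^\circ_{22}).$$
Square these bounds and average over the held-out pair, using $\sum_jJ_{ij}^2\le1$. With (6) this gives
$$\mathbb E\|Z\|_F^2\lesssim\mathbb E\big[\kappa^6\|V^\circ\|_F^2\big]\lesssim n\Phi .$$
The third claim now follows from (6) and (7). $\square$

### B.5 Curvature and conclusion

Write $\mathbb E'$ for the average over $z$ and $\xi$ at fixed inputs. By independence,
$$r\,\mathbb E'[\Delta P\Delta]=\operatorname{tr}(PG)\,Z+\operatorname{tr}(PZ)\,G+ZPG+GPZ .$$
We have $\operatorname{tr}(PG)\le N$, $\operatorname{tr}(PZ)\le\sqrt n\|Z\|_F$, $PGc=-Pc$ and $\|P^{1/2}GP^{1/2}\|\le1$. Therefore
$$r\,\mathbb E'[q^\top P\Delta P\Delta c]\le\sqrt g\,\Big(n|Zc|+2\sqrt{n\kappa}\,\|Z\|_F\Big).$$

For the other term of $Q$, let $A=PK_*P$. From $P=(I-ce_n^\top)J$ we get $\|A\|_F\le4\kappa\|V\|_F$. From $PGP\preceq I$ we get $\operatorname{tr}(AG)\le n\kappa$. Split $\Delta c=(c^\top Xb)Xz+(c^\top Xz)Xb$ and use $c^\top Gc\le\kappa$ to obtain
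$$r\,\mathbb E'[c^\top\Delta A\Delta c]\le2\operatorname{tr}(AZ)\,c^\top Gc+2\operatorname{tr}(AG)\,c^\top Zc\le8\kappa^2\|V\|_F\|Z\|_F+2n\kappa^{3/2}|Zc| .$$
Combining the two estimates,
$$r\,\mathbb E'Q(\Delta)\lesssim\kappa^2\Big[n\big(1+g+|Zc|^2\big)+\|Z\|_F^2+\|V\|_F^2\Big].$$
By (6) and Lemma 2, $\mathbb E\,Q(\Delta)\lesssim n\Phi/r$.

It remains to bound the curvature of the penalty. Where $t\ge\frac12$ we have $(1+k)h''(k)\le7p\,h'(k)$. Where $t<\frac12$ we have $k(1+k)h''(k)\le9p^22^{2-p}$, which is bounded by an absolute constant. By (9), the last term of (10) is thus $\lesssim(n/r)(pH+1)$.

Putting these bounds into (8) and (10) gives
$$\bar g+\tfrac12H\ \lesssim\ \eta^2+\frac nr\big(1+\bar g+\eta^2\big)+\frac{np}r\,H .$$
For $C$ large, the condition on $r$ lets us absorb the terms in $\bar g$ and $H$ into the left side. Hence $\bar g\lesssim N/r+\eta^2$. Lemma 1 and (5) give $(R-R_*)^2\lesssim\bar g$, which proves Theorem 2. $\square$

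## C Gaussian features

**Proof of Theorem 3.** Change coordinates so that $x\sim\mathcal N(0,I)$. As in Appendix A, a local minimum has $\phi=\phi_*$. If $r>D$, read $D$ for $r$ below. Write $R(\Sigma;\Sigma_*)$ to show the dependence on the task covariance. This dependence is affine:
$$R(\Sigma;\Sigma_*)=\operatorname{tr}\big(W(\Sigma)\Sigma_*\big)+v(\Sigma),\qquad W(\Sigma)=\mathbb E[X^\top cc^\top X],\qquad v(\Sigma)=\mathbb E|c|^2 .$$
For orthogonal $O$ we have $W(O\Sigma O^\top)=OW(\Sigma)O^\top$ and $v(O\Sigma O^\top)=v(\Sigma)$. Hence $W(\Sigma)$ acts as a scalar on each eigenspace of $\Sigma$.

*Ordering.* Let $w_i$ be the eigenvalues of $\Sigma$ and $\beta_i$ the corresponding eigenvalues of $W$. Suppose $w_i>w_j$, and let $\Sigma'$ be $\Sigma$ with these two eigenvalues exchanged. Uniqueness in Theorem 1 and rotation invariance give
$$R(\Sigma;\Sigma')>R(\Sigma';\Sigma')=R(\Sigma;\Sigma).$$
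This says $(\beta_j-\beta_i)(w_i-w_j)>0$. So $W$ and $\Sigma$ have the same eigenspaces, in opposite order.

*Eigenvectors.* At a local minimum $B$, the identity locally minimizes $O\mapsto\operatorname{tr}(OWO^\top\Sigma_*)$. The first-order condition says that $W$ commutes with $\Sigma_*$. Take a common eigenbasis, and let $\lambda_i$ be the eigenvalues of $\Sigma_*$. Rotating by an angle $\alpha$ in the plane $(i,j)$ changes the trace by $(\beta_j-\beta_i)(\lambda_i-\lambda_j)\sin^2\alpha$. Thus $w_i>w_j$ implies $\lambda_i\ge\lambda_j$. We can order the basis so that both sequences are nonincreasing, and then $w_i=0$ for $i>r$.

*Eigenvalues.* Varying the singular values of $B$ shows that $(w_1,\dots,w_r)$ is a local minimum over $[0,\infty)^r$. The features beyond the $r$-th are centered and independent of the others. They act as additional uncorrelated noise of variance $\tau=\sum_{i>r}\lambda_i$. Divide the centered labels by $\sqrt{1+\tau}$ and apply Theorem 1 to the first $r$ features. This gives $w_i=\lambda_i/(1+\tau)$ for $i\le r$.

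*Global optimality.* Take any $\Sigma$ of rank at most $r$ and rotate it to minimize its risk over the orthogonal group. The eigenvector step applies to the rotated matrix. By Theorem 1, its risk is at least that of the choice $w_i=\lambda_i/(1+\tau)$. By rotation invariance, this last value does not depend on the choice of eigenbasis of $\Sigma_*$. $\square$

**Module selection.** Let $x\sim\mathcal N(0,I)$ and let $\Sigma_*$ be modular. Suppose modules $m$ and $m'$ have the same size, $m$ is adapted, $m'$ is frozen, and $\sigma_{*m'}\ge\sigma_{*m}$. Let $\beta_m$ and $\beta_{m'}$ be the values of $W$ on these modules. Exchanging their prior variances is an orthogonal conjugation of $\Sigma$. It changes the risk by $D_m(\beta_m-\beta_{m'})(\sigma_{*m'}^2-\sigma_{*m}^2)$, which is at most zero by the ordering step. Repeating the exchange proves the claim for equal sizes in Section 4.3.
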